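\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\lpii}{\mbox{\rm\L}\Pi\frac{1}{2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Interim Correlated Equilibria of Expectation Games\\ Are Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact correlated equilibria of Expectation Games, which are finite games where each player's goal is a function of all the expected payoffs. Goals are evaluated at the interim stage: a player receives a private signal and randomises optimally given that signal. Although the existence of a Nash equilibrium is decidable, we prove that the existence of a correlated equilibrium is $\Sigma^1_1$-complete, and $\Sigma^0_1$-complete if there must be finitely many signals. Two players suffice, with fixed piecewise linear goals that have one point of discontinuity. For two fixed continuous goals, the best equilibrium value cannot be computed to within $1/10$. For continuous goals that strictly increase in some rational direction, and payoffs in $(0,1)$, we prove a dichotomy: the existence of a correlated equilibrium supported in a given set is decidable exactly when all admissible goals are quasiconvex.
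\end{abstract}

\section{Introduction}

In Game Theory, letting the players act on private signals usually makes equilibria easier to analyse. The correlated equilibria \cite{Au74} of a finite game form a polytope, and questions that are NP-hard for Nash equilibria, such as whether certain actions can be avoided, become linear programs \cite{GiZe89}. This relies on each player maximising a single expected payoff. Suppose instead that two agencies jointly allocate an indivisible resource between two regions, and that both want the smaller of the regions' expected benefits to be large. An agency may then strictly prefer a lottery to every pure action, with odds that depend on what it believes about the other agency. Its behaviour carries a real number, and it is no longer clear that finitely many signals are enough.

Godo and Marchioni \cite{GoMa14} introduced Expectation Games to model goals of this kind. These extend \L ukasiewicz games \cite{MaWo14} by giving each player a formula whose atoms $\sfE\varphi_1,\dots,\sfE\varphi_n$ denote the expected payoffs. They showed that the existence of a Nash equilibrium is decidable, and asked for the complexity of the existence of correlated equilibria, leaving the definition open. We use the \emph{interim} definition, where each player chooses a mixed strategy that maximises her goal conditionally on her signal. Without signals it gives the equilibria of \cite{GoMa14}, and for the goals $\sfE\varphi_i$ it gives Aumann's.

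In this work we show that, under this definition, correlation takes the problem outside the arithmetical hierarchy. Existence is $\Sigma^1_1$-complete, and it is $\Sigma^0_1$-complete with finitely many signals (Theorem~\ref{th:exist}). The lower bounds use two players with fixed piecewise linear goals, one of which is discontinuous at one point. Once that discontinuity is removed, equilibria always exist, but it is undecidable whether signals can raise the players' values from $1/2$ to $4/5$ or cannot raise them at all (Theorem~\ref{th:value}).

We then locate the boundary for continuous goals that strictly increase in some rational direction, with payoffs in $(0,1)$ (Theorem~\ref{th:dich}). If all admissible goals are quasiconvex, the equilibrium outcomes form a computable semialgebraic set. Any other admissible goal, for instance the minimum or the product of two expected payoffs, makes it undecidable whether some equilibrium is supported in a given set. The outcomes with such a support constraint can then project onto any convex subset of a cube defined by a computably enumerable family of rational weak linear inequalities.

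Equilibria without expected utility were studied by Crawford \cite{Cr90}. Interim correlated equilibria with action recommendations were defined by Keskin \cite{Ke16} for prospect theory and by R\u{a}dulescu et al.\ \cite{Ra20} for multi-objective games. The closest work is by Phade and Anantharam. They characterise equilibria with general signals for players who compare only pure actions \cite{PhAn18}, and the decidable half of our dichotomy adapts their argument. They treat deliberate randomisation, without correlation, in \cite{PhAn20}. Our lower bounds come from combining these two features. Stein, Ozdaglar and Parrilo \cite{St10} used invariant measures to construct infinitely supported extreme correlated equilibria of polynomial games, and we also exploit invariance equations between measures. Recent hardness results for concave games \cite{An26} concern the cost of finding approximate correlated equilibria. We know of no earlier undecidability result for correlated equilibria of finite one-shot games with classical signals.

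\section{Logical Background}

The logic \L$^c_k$ has truth values $L_k=\{0,\frac1k,\dots,1\}$ and a constant for each of them. A formula $\varphi$ defines a function $f_\varphi:(L_k)^m\to L_k$, and every such function is definable. The logic $\lpii$ \cite{EsGoMo01} has truth values in $[0,1]$. Its connectives include $\neg,\wedge,\vee,\leftrightarrow,\odot,\Delta$, interpreted as $1-x$, minimum, maximum, $1-|x-y|$, product, and the indicator of $\{1\}$. Its formulas define piecewise rational functions. These include all continuous piecewise linear functions $[0,1]^n\to[0,1]$ with rational coefficients (see \cite{GoMa14}).

We call a set \emph{semialgebraic} if it is definable without parameters in the ordered field of reals. A definition of the graph of an $\lpii$-formula can be computed from the formula. We use three standard facts (for the first two see \cite{BoCoRo98}).
\begin{itemize}
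\item[(F1)] The theory $\mathsf{Th}(\mathbb R)$ of the real field is decidable and has effective quantifier elimination.
\item[(F2)] A semialgebraic set that is dense in a non-empty open set has non-empty interior.
\item[(F3)] The mean of a bounded random vector with values in $C\subseteq\mathbb R^D$ is a convex combination of $D+1$ points of $C$ (Carath\'eodory).
\end{itemize}

The class $\Sigma^0_1$ consists of the computably enumerable problems, and $\Pi^0_1$ of their complements. A problem is in $\Sigma^1_1$ if it has the form $\exists\gamma\in\mathbb N^{\mathbb N}\,\forall j\;R(\text{input},\gamma(1),\dots,\gamma(j))$ with $R$ decidable. Completeness refers to computable many-one reductions. An \emph{effective convex set} is a set $K\subseteq[0,1]^m$ that is the intersection of a computably enumerable family of closed rational half-spaces.

A \emph{counter machine} has two counters, finitely many states and finitely many instructions. An instruction leads from one state to another. It increments a counter, decrements a positive counter, checks that a counter is zero, or does nothing, and it may print a letter. Runs start in a state $z_0$ with both counters at zero. The machine is \emph{deterministic} if at most one instruction is enabled in each configuration.
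\begin{itemize}
\item[(F4)] From a program that prints a finite or infinite word, one can compute a deterministic counter machine whose run is infinite and prints the same word (Minsky's simulation \cite{Mi67}).
\item[(F5)] It is $\Sigma^1_1$-hard to decide whether a counter machine has a \emph{recurring} run, i.e.\ one that visits $z_0$ infinitely often \cite{AlHe94}.
\end{itemize}

\section{Expectation Games with Signals}

\begin{definition}[\cite{GoMa14}]
An Expectation Game $\cE$ has players $P_1,\dots,P_n$, who control disjoint finite sets of propositional variables. Each $P_i$ has:
\begin{enumerate}
\item the set $\sfS_i$ of actions, i.e.\ valuations of her variables in $L_k$, and the set $\sfM_i$ of probability distributions on $\sfS_i$;
\item a payoff formula $\varphi_i$ of {\rm\L}$^c_k$;
\item a goal $\Phi_i$, which is an $\lpii$-combination of $\sfE\varphi_1,\dots,\sfE\varphi_n$.
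\end{enumerate}
\end{definition}

We identify $\Phi_i$ with its function $g_i:[0,1]^n\to[0,1]$. Put $\sfS=\prod_i\sfS_i$, $\sfS_{-i}=\prod_{j\ne i}\sfS_j$ and $u=(f_{\varphi_1},\dots,f_{\varphi_n})$. Functions of actions are extended to distributions by taking expectations. Thus $u(x,q)$ is the vector of expected payoffs when $P_i$ plays $x\in\sfM_i$ against a distribution $q$ on $\sfS_{-i}$.

\begin{definition}
A correlated model consists of a probability space and, for each $P_i$, a sub-$\sigma$-algebra $\cF_i$ (her signal) and an $\cF_i$-measurable random element $X_i$ of $\sfM_i$. Her belief is
\[
Q_i=\Ex\Big[\bigotimes_{j\ne i}X_j\;\Big|\;\cF_i\Big].
\]
The model is a correlated equilibrium if, almost surely, each $X_i$ maximises $x\mapsto g_i(u(x,Q_i))$ over $\sfM_i$. Its outcome is the distribution $\Ex[\bigotimes_jX_j]$ on $\sfS$, and its value for $P_i$ is $\Ex[g_i(u(X_i,Q_i))]$. It is finite if the probability space is finite.
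\end{definition}

The Nash equilibria of \cite{GoMa14} are the correlated equilibria in which every $\cF_i$ is trivial.\medskip

\noindent{\bf Example 1}. Let $P_i$ control $p_i$, with $\varphi_i=p_i$ for $i=1,2$. Let $\Phi_1=(\sfE p_1\leftrightarrow\sfE p_2)$ and $\Phi_2=\neg\Phi_1$. This game has no Nash equilibrium \cite{GoMa14}. It has a correlated one: $P_2$ privately observes a fair bit and plays it, while $P_1$ mixes evenly between $0$ and $1$.\medskip

\noindent{\bf Example 2}. Every game with continuous goals has a correlated equilibrium, by the argument of \cite{Cr90,PhAn20}. Kakutani's theorem gives a profile in which each mixed strategy is a convex combination of best responses to the others. Independent signals then tell each player which of those best responses to use.\medskip

The interim evaluation matters. Suppose that goals were applied to unconditional expectations. A distribution on $\sfS$ would then be an equilibrium outcome exactly when no player gains by applying a stochastic matrix to her action, since these deviations are available in every model and are the only ones when the signals are the actions. That variant is decidable by (F1).

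We will specify games by finite action sets and rational payoff tables with entries in $[0,1]$. To obtain an Expectation Game, take a large common denominator $k$, give each player one variable, and map $L_k$ onto her actions. This only duplicates actions. Equilibria are transferred in both directions by merging or selecting duplicates, which preserves values and finiteness.

\section{Systems of Measures}

In this section we encode computations by linear equations between measures, and then encode those equations by the beliefs of two players. From here on, each proposition and theorem is stated after the argument that proves it.

\subsection{Systems and Counter Machines}

For a measure $\nu$ on $[0,1]$, let $|\nu|$ be its mass and $T\nu$ its image under a map $T$. The unit mass at $t$ is $\delta_t$.

\begin{definition}
A system has finitely many unknowns $\nu_\tau$, which range over finite non-negative Borel measures on $[0,1]$, and finitely many equations
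\[
\sum_j c_j\,T_j\nu_{\tau_j}=0 .
\]
The $c_j$ are non-zero rationals, and the $T_j:[0,1]\to[0,1]$ are non-decreasing affine maps with rational coefficients. An equation may have one marked term. A solution must then make every measure $T_j\nu_{\tau_j}$ of that equation absolutely continuous with respect to the marked one. A system without marked terms is plain.
\end{definition}

Solutions can be rescaled. Constant maps provide the terms $|\nu|\delta_0$ and $|\nu|\delta_1$, and slack unknowns provide inequalities. The \emph{total mass} of a solution is $\sum_\tau|\nu_\tau|$.\medskip

\noindent{\bf Supports}. Following Minsky, we encode counter values $a,b$ by $2^{-a}3^{-b}$. For non-empty $J\subseteq\{\frac12,\frac13\}$, let $A_J$ be the multiplicative monoid generated by $J$, and let $D_r(t)=rt$. To \emph{confine} $\nu$ to $A_J$ means to require, with new unknowns $\rho,\rho'$,
\[
\nu\le\rho,\qquad \rho\le|\rho'|\delta_1+\tfrac14\sum_{r\in J}D_r\rho .
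\]
Let $B=[0,1]\setminus A_J$. Since $D_r^{-1}(B)\subseteq B$, we get $\rho(B)\le\frac12\rho(B)$, so $\nu$ is concentrated on $A_J$.

Conversely, let $\nu$ be concentrated on $A_J$ with
\begin{equation}\label{eq:decay}
\nu(\{2^{-a}3^{-b}\})\le C\,4^{-a-b}.
\end{equation}
Take $\rho'=C\delta_1$, and let $\rho$ give mass $C4^{-a-b}$ to each point $2^{-a}3^{-b}$ of $A_J$. The inequalities hold, and all the unknowns involved, including slacks, have mass at most $2C$. If $\nu$ has finite support, we can truncate $\rho$ to bounded $a+b$, so that they all have finite support.

Each instruction $e$ of a counter machine is described by a monoid $A_e$ of this kind and maps $I_e,O_e\in\{D_1,D_{1/2},D_{1/3}\}$. The steps that use $e$ are exactly those that change the code from $I_e(t)$ to $O_e(t)$ for some $t\in A_e$. For instance, decrementing the first counter has $A_e=A_{\{1/2,1/3\}}$, $I_e=D_{1/2}$ and $O_e=D_1$. Checking that it is zero has $A_e=A_{\{1/3\}}$ and $I_e=O_e=D_1$. A run is thus a sequence $(e_j,t_j)_{j\ge0}$, where $t_j=2^{-a}3^{-b}$ with $a+b\le j$.\medskip

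\noindent{\bf Weighted runs}. Take a deterministic machine with an infinite run. Attach to its instructions rational square matrices $M_e$ of a common size and of $\ell^1$-operator norm at most $\frac14$. Let $\nu_e$ be a vector of signed measures, each of which is the difference of two unknowns confined to $A_e$. Let $w$ be a vector whose entries are zeros or masses of further unknowns. For every state $z$ require
\begin{equation}\label{eq:flow}
\sum_{e\text{ leaves }z}I_e\nu_e=\sum_{e\text{ enters }z}M_e\,O_e\nu_e+\mathbf 1_{z=z_0}\,w\,\delta_1 .
\end{equation}
For given $w$, one solution is
\begin{equation}\label{eq:run}
\nu_e=\sum_{j:\,e_j=e}w^{(j)}\delta_{t_j},\qquad w^{(0)}=w,\quad w^{(j+1)}=M_{e_j}w^{(j)}.
\end{equation}
Its positive and negative parts satisfy \eqref{eq:decay} with $C=2\|w\|_1$, so every unknown can be given mass at most $4\|w\|_1$.

No other choice of the vectors $\nu_e$ is possible. Indeed, let $(\nu'_e)$ be the difference of two choices, and let $\|\cdot\|$ be the sum of the total variations of the coordinates. The maps $I_e$ are injective, and by determinism the sets $I_e(A_e)$ for the instructions leaving a given state are disjoint. Taking norms in the homogeneous form of \eqref{eq:flow} and summing over $z$ gives $\sum_e\|\nu'_e\|\le\frac14\sum_e\|\nu'_e\|$.\medskip

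\noindent{\bf Convex sets}. Let $K\subseteq[0,1]^m$ be given by a computable list of integer inequalities $a_0+\sum_{i\ge1} a_iy_i\ge0$. Include in the list the inequalities $0\le y_i\le1$, and the trivial inequalities $a_0\ge0$ for all $a_0\in\mathbb N$. Put $w=(w_0,\dots,w_m,0)$ with $w_i=|\mu_i|$, and call the last coordinate the accumulator.

By (F4), some machine prints, for each inequality in turn, $|a_i|$ copies of the letter ``add $\mathrm{sign}(a_i)$ times coordinate $i$ to the accumulator'' for $i=0,\dots,m$, followed by the letter ``reset the accumulator to zero''. Let $M_e$ be $\frac18$ times the matrix of the printed operation, or $\frac18$ times the identity if $e$ prints nothing. Require the last coordinate of $\nu_e$ to be non-negative for every resetting instruction $e$.

The printed word is not eventually periodic, so no configuration repeats, and the atoms of each $\nu_e$ in \eqref{eq:run} are distinct. Just before a reset, the accumulator is a positive multiple of $\sum_{i\ge0}a_iw_i$. Hence the system is solvable for $w$ exactly when $w=0$, or $w_0>0$ and $(w_1,\dots,w_m)/w_0\in K$.

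Finally, add one slack unknown and require the total mass to equal $c\,w_0$, where $c$ is $4(m+1)$ times the number of unknowns. By the mass bound above, this excludes no $w$. The solutions of total mass $1$ now have $w_0=1/c$.\medskip

\noindent{\bf Finite supports}. Given a Turing machine, print $\mathtt{a}^j\mathtt{b}$ after its $j$-th step, and print ``stop'' if it halts. Use scalar weights, with $M_e=0$ when $e$ prints ``stop'' and $M_e=\frac14$ otherwise. Normalise as above with $m=0$. Non-zero solutions exist, and they have $w_0>0$. If the Turing machine halts, \eqref{eq:run} is a finite sum and all unknowns can have finite support. Otherwise no configuration repeats and all weights are positive, so some $\nu_e$ has infinite support.\medskip

\noindent{\bf Recurring runs}. Take any counter machine, with one non-negative unknown $\nu_e$ confined to $A_e$ for each instruction. Put
\[
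\Out_z=\sum_{e\text{ leaves }z}I_e\nu_e,\qquad \In_z=\sum_{e\text{ enters }z}O_e\nu_e,
\]
and require $\Out_z=\In_z$ for $z\ne z_0$. Let $H$ be the sum of the masses of all unknowns introduced so far. Add
\[
\mu=\In_{z_0}+H\delta_1,\qquad \mu'=\Out_{z_0},\qquad \mu+\mu'-\mu''=0,
\]
with $\mu'$ marked in the last equation. This says that $\mu$ is absolutely continuous with respect to $\mu'$.

Suppose that a run visits $z_0$ at the times $0=j_0<j_1<\cdots$. Give each step $j\in[j_{r-1},j_r)$ the weight $4^{-j_r}$, and let $\nu_e$ be the weighted sum of the $\delta_{t_j}$ with $e_j=e$. Then \eqref{eq:decay} holds with $C=2$, and weight is conserved away from $z_0$. Every configuration visited is left with positive weight. So we have a non-zero solution.

Conversely, a non-zero solution has $H>0$. It defines a flow of finite total weight on the countable graph of configurations, conserved at every configuration whose state is not $z_0$. The initial configuration has positive outflow, and so does every $z_0$-configuration with positive inflow.

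Take a $z_0$-configuration with positive outflow, and let $Y$ be the set reached from it by one or more steps of positive flow. Suppose that $Y$ contains no $z_0$-configuration. No flow leaves $Y$. Summing the conservation equations over $Y$, which involves only finite totals, shows that none enters it. But the configuration we started from lies outside $Y$ and sends flow into it. So $Y$ contains a $z_0$-configuration, which again has positive outflow. Iterating gives a recurring run. With (F5), we have proved:

\begin{proposition}\label{pr:systems}
\begin{enumerate}
\item From an enumeration defining an effective convex set $K$, one can compute a plain system and an integer $c$ such that $K$ is the set of vectors $c\,(|\mu_1|,\dots,|\mu_m|)$ over the solutions of total mass $1$.
\item From a Turing machine, one can compute a plain system that has a non-zero solution, and has a finitely supported non-zero solution if and only if the machine halts.
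\item Deciding whether a system has a non-zero solution is $\Sigma^1_1$-hard.
\end{enumerate}
\end{proposition}

For plain systems, the existence of a non-zero solution is $\Pi^0_1$-hard. To see this, apply (1) to a list that defines $[0,1]$, and add the inequality $-1\ge0$ if a given Turing machine halts.

\subsection{Systems and Beliefs}\label{sec:beliefs}

The \emph{graph} of a system joins each equation $\sigma$ to the unknowns $\tau$ occurring in it (empty equations are discarded). Let $N(z)$ be the set of neighbours of a vertex $z$, and $\deg z=|N(z)|$. A \emph{mass equation} is one whose maps are all constantly $0$. A system is \emph{normal} if:
\begin{itemize}
\item[(N1)] no unknown occurs twice in an equation, and distinct vertices have at most one common neighbour;
\item[(N2)] every unknown occurs in a mass equation, and in some term whose map is the identity.
\end{itemize}

Any system can be made normal. First, add trivial equations and split terms in halves until every unknown occurs in the same number $\ell\ge1$ of terms. When a marked term is split, one half keeps the mark. Next, replace the unknown in each term by a fresh one, and add an equation making it equal to the old one. Finally, take two disjoint copies of the result, and add $|\nu|\delta_0-|\nu'|\delta_0=0$ for each unknown $\nu$ and its twin $\nu'$. The new graph has no cycle shorter than $6$.

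Solutions of the new system restrict to solutions of the old one, and old solutions extend by copying. Both operations preserve finite supports. Old unknowns now have degree $\ell+1$ and fresh ones have degree $3$, so
\begin{equation}\label{eq:mass}
\sum_\tau\deg\tau\;|\nu_\tau|=(8\ell+2)\cdot(\text{total mass of the restricted solution}).
\end{equation}

Fix a normal system, with equations $\sum_{\tau\in N(\sigma)}c_{\sigma\tau}T_{\sigma\tau}\nu_\tau=0$. As in a two-prover proof system, one player will hold an equation and the other an unknown. The \emph{regular actions} of $P_1$ are the pairs $(\sigma,a)$, and those of $P_2$ are the pairs $(\tau,b)$, where $a,b\in\{0,1\}$. Two actions are \emph{adjacent} if their vertices are. For adjacent actions put
\begin{equation}\label{eq:d}
d\big((\sigma,a),(\tau,b)\big)=2a-T_{\sigma\tau}(b)\in[-1,2].
\end{equation}
For a distribution $q$ on regular actions, write $q(z)=q(z,0)+q(z,1)$. To each vertex $z$ we attach a rational polytope $B_z$ of distributions on $N(z)\times\{0,1\}$:
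\begin{itemize}
\item $q\in B_\sigma$ if $\sum_\tau c_{\sigma\tau}\,q(\tau)=0$;
\item $q\in B_\tau$ if there are $t,\eta\in[0,1]$ such that, for all $\sigma\in N(\tau)$,
\[
q(\sigma)=\frac1{\deg\tau},\qquad q(\sigma,1)=\frac{T_{\sigma\tau}(t)+\eta}{2\deg\tau}.
\]
\end{itemize}
Let $\varepsilon=c_{\min}/(c_{\min}+c_{\max})$, where $c_{\min}$ and $c_{\max}$ are the extreme values of $|c_{\sigma\tau}|$. Every $q\in B_z$ gives each vertex probability at most $1-\varepsilon$. For $B_\sigma$ this follows from $c_{\min}q(\tau)\le c_{\max}(1-q(\tau))$, and for $B_\tau$ from $\deg\tau\ge2$.

Describe $B_z$, within the distributions on $N(z)\times\{0,1\}$, by finitely many inequalities $h(q)\le0$, where each $h$ is a rational-valued function of actions with $|h|\le\varepsilon$. Extend $h$ by $-1$ to the opponent's other regular actions. The \emph{tests} of $P_i$ are these functions, for all her vertices, together with the zero function.

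If $q\in B_z$, then $h(q)\le0$ for \emph{all} tests of the owner of $z$. Indeed, if $h$ comes from $z'\ne z$, then (N1) gives $q(N(z'))\le1-\varepsilon$, and so $h(q)\le\varepsilon(1-\varepsilon)-\varepsilon<0$.

\begin{definition}
Let $\theta\in[0,1]$. A $\theta$-realisation is a two-player correlated model in which, almost surely and for $i=1,2$:
\begin{itemize}
\item[\rm(R1)] $X_1\otimes X_2$ is concentrated on adjacent regular pairs;
\item[\rm(R2)] $h(Q_i)\le0$ for every test $h$ of $P_i$;
\item[\rm(R3)] if some mixture $x$ of the two actions at a vertex used by $X_i$ has $d(x,Q_i)=\theta$, then $d(X_i,Q_i)=\theta$;
\item[\rm(R4)] for each equation $\sigma$ with a marked term, $Q_1$ is not concentrated on the unmarked neighbours of $\sigma$.
\end{itemize}
\end{definition}

\noindent{\bf From solutions to realisations}. Take a solution with $\sum_\tau\deg\tau\,|\nu_\tau|=1$. Draw an edge $(\sigma,\tau)$ and a point $t$, giving $\{(\sigma,\tau)\}\times A$ probability $\nu_\tau(A)$. Player $P_1$ observes $\sigma$ and $p=T_{\sigma\tau}(t)$. She plays at $\sigma$, choosing $a=1$ with probability $(p+\theta)/2$. Player $P_2$ observes $\tau$ and $t$. She plays at $\tau$, choosing $b=1$ with probability $t$. Then (R1) holds, and $d(X_1,X_2)=\theta$ gives (R3).

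Given $(\tau,t)$, the equation is uniform on $N(\tau)$, so $Q_2\in B_\tau$ with $\eta=\theta$. Given $(\sigma,p)$, the number $Q_1(\tau)$ is the density at $p$ of $T_{\sigma\tau}\nu_\tau$ with respect to $\sum_{\tau'\in N(\sigma)}T_{\sigma\tau'}\nu_{\tau'}$. So $Q_1\in B_\sigma$ almost surely, and (R2) follows. The density of a marked term is positive almost everywhere, and $Q_1(N(\sigma'))\le1-\varepsilon$ for $\sigma'\ne\sigma$. This gives (R4).\medskip

\noindent{\bf From realisations to solutions}. Take a $\theta$-realisation. All the following assertions hold almost surely. On the $\cF_i$-event $X_i(z)>0$, condition (R1) concentrates $Q_i$ on $N(z)$, and then (R2) gives $Q_i\in B_z$. If $X_i$ used two vertices, (N1) would concentrate $Q_i$ on at most one vertex, which is impossible in $B_z$. So the players use single vertices $\hat\sigma$ and $\hat\tau$. Put
\[
x=X_1(\hat\sigma,1),\qquad y=X_2(\hat\tau,1),\qquad p=2x-\theta,\qquad
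Z=p-T_{\hat\sigma\hat\tau}(y)=d(X_1,X_2)-\theta .
\]
We show that $Z=0$. We have $d(X_1,Q_1)=2x-\Ex[T_{\hat\sigma\hat\tau}(y)\mid\cF_1]$, and the conditional expectation lies in $[0,1]$. Some choice of $x\in[0,1]$ makes this expression equal to $\theta$, so (R3) gives
\begin{equation}\label{eq:one}
\Ex[Z\mid\cF_1]=0 .
\end{equation}
In particular, $2x=\theta$ whenever $\hat\sigma$ is a mass equation.

Let $t,\eta$ witness $Q_2\in B_{\hat\tau}$. The coordinates of $Q_2$ at a mass equation adjacent to $\hat\tau$ show that $\eta=\theta$. Hence, for every $\sigma\in N(\hat\tau)$,
\[
\Ex[Z\,\mathbf 1_{\hat\sigma=\sigma}\mid\cF_2]=\frac{T_{\sigma\hat\tau}(t)-T_{\sigma\hat\tau}(y)}{\deg\hat\tau}.
\]
Summing over $\sigma$, we see that $d(X_2,Q_2)-\theta$ is $t-y$ times the average slope of these maps. That average is positive by (N2). Since $P_2$ could choose $y=t$, condition (R3) forces her to. Therefore
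\begin{equation}\label{eq:two}
\Ex[Z\,\mathbf 1_{\hat\sigma=\sigma}\mid\cF_2]=0\qquad\text{for all }\sigma\in N(\hat\tau).
\end{equation}
We now use the second-moment argument familiar from agreement theorems (cf.\ \cite{Au76,Ar21}). As $p$ is $\cF_1$-measurable and $(\hat\tau,y)$ is $\cF_2$-measurable, \eqref{eq:one} and \eqref{eq:two} give
\[
\Ex[Z^2]=\Ex[Zp]-\Ex\Big[\sum_{\sigma\in N(\hat\tau)}Z\,\mathbf 1_{\hat\sigma=\sigma}\,T_{\sigma\hat\tau}(y)\Big]=0 .
\]

Define $\nu_\tau(A)=\Pb(\hat\tau=\tau,\ y\in A)/\deg\tau$. Given $\cF_2$, the vertex $\hat\sigma$ is uniform on $N(\hat\tau)$, and we have just shown that $p=T_{\hat\sigma\hat\tau}(y)$. So for each edge $(\sigma,\tau)$,
\[
T_{\sigma\tau}\nu_\tau(A)=\Pb(\hat\sigma=\sigma,\ \hat\tau=\tau,\ p\in A)=\Ex\big[\mathbf 1_{\hat\sigma=\sigma,\,p\in A}\;Q_1(\tau)\big].
\]
Equation $\sigma$ now follows from $Q_1\in B_{\hat\sigma}$. If $\tau$ is marked in $\sigma$, then (R4) gives $Q_1(\tau)>0$ on the event $\hat\sigma=\sigma$. So $T_{\sigma\tau}\nu_\tau(A)=0$ implies $\Pb(\hat\sigma=\sigma,\ p\in A)=0$, and every term of $\sigma$ vanishes on $A$. Therefore:

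\begin{proposition}\label{pr:real}
For a normal system and any $\theta\in[0,1]$, every $\theta$-realisation yields a solution in which $\deg\tau\,|\nu_\tau|$ is the probability that $P_2$ plays at $\tau$. Conversely, every solution with $\sum_\tau\deg\tau\,|\nu_\tau|=1$ arises from a $\theta$-realisation with $d(X_1,X_2)=\theta$. Finite realisations yield finitely supported solutions, and conversely.
\end{proposition}

Notice that the actions, the tests and $d$ are rational and do not depend on $\theta$.

\section{Complexity}

\begin{definition}
The \textsc{Non-Emptiness} problem asks whether a given Expectation Game $\cE$ has a correlated equilibrium. For an {\rm\L}$^c_k$-formula $\psi$, let $\CE(\cE,\psi)$ be the set of correlated equilibrium outcomes concentrated on $\{f_\psi=1\}$. The \textsc{Support} problem asks, given $\cE$ and $\psi$, whether this set is non-empty. The finite versions of these problems ask for finite equilibria.
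\end{definition}

\subsection{Upper Bounds}

For a fixed finite sample space with fixed signal partitions, both problems are expressed by sentences of the real field. So the finite versions are in $\Sigma^0_1$.

In general, let $\Omega$ be the compact polytope of tuples $(x_i,q_i)_{i\le n}$ of mixed strategies and beliefs. Let $R\subseteq\Omega$ be the semialgebraic set where each $x_i$ is a best response to $q_i$. The law $\lambda$ of $(X_i,Q_i)_i$ in an equilibrium satisfies $\lambda(R)=1$ and
\begin{equation}\label{eq:cons}
\int\Big(\bigotimes_{j\ne i}x_j-q_i\Big)\,f(x_i,q_i)\,\mathrm d\lambda=0\qquad\text{for all $i$ and all monomials $f$}.
\end{equation}
Conversely, by the Stone--Weierstrass theorem, \eqref{eq:cons} says that $q_i$ is the conditional expectation of $\bigotimes_{j\ne i}x_j$ given $(x_i,q_i)$. Any such $\lambda$ is thus an equilibrium with signals $(x_i,q_i)$ and outcome $\int\bigotimes_jx_j\,\mathrm d\lambda$. Enumerate the scalar conditions in \eqref{eq:cons}.

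By (F1), write $R$ as a positive Boolean combination of polynomial conditions $f=0$ and $f>0$. Replacing each $f>0$ by $f\ge1/r$ gives compact sets $R_r\subseteq\Omega$ that increase to $R$. Then $\lambda(R)=1$ if and only if some $\gamma\in\mathbb N^{\mathbb N}$ satisfies $\lambda(R_{\gamma(j)})\ge1-2^{-j}$ for all $j$.

For fixed $\gamma$, these conditions and \eqref{eq:cons} are closed in the weakly compact space of probability measures on $\Omega$. They are therefore satisfiable if and only if, for every $j$, the first $j$ conditions of each kind are. By (F3), $2j+1$ atoms suffice for the latter, so it is decidable by (F1). This is a $\Sigma^1_1$ description.

Suppose now that the goals are continuous on the convex hull of $u(\sfS)$, so that $R$ is compact. Consider the measures on $R$ that satisfy the first $j$ conditions of \eqref{eq:cons} and whose outcome is concentrated on $\{f_\psi=1\}$. Their outcomes form a compact convex set $K_j$, and (F3) gives a computable semialgebraic description of it. By weak compactness, $\CE(\cE,\psi)=\bigcap_jK_j$. This set is empty exactly when some $K_j$ is. Its image under a rational linear map is the intersection of the images of the $K_j$, and we can enumerate the rational half-spaces that contain one of those images. We obtain:

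\begin{proposition}\label{pr:upper}
\textsc{Non-Emptiness} is in $\Sigma^1_1$, and the finite versions of both problems are in $\Sigma^0_1$. For games whose goals are continuous on the convex hull of the payoff vectors, \textsc{Support} is in $\Pi^0_1$, and every rational linear image of $\CE(\cE,\psi)$ lying in $[0,1]^m$ is an effective convex set.
\end{proposition}

\subsection{Existence and Value}

Given a normal system, we build a two-player game. Each player has her regular actions, one action for each of her tests, and two \emph{fallback} actions $\pm1$. Player $P_1$ also has a \emph{probe} for each equation with a marked term. Each pair of actions receives a point $(s,d)\in[-2,0]\times[-4,4]$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c}
P_1\ \backslash\ P_2&\text{regular }\beta&\text{test }h'&\text{fallback }\kappa'\\\hline
\text{regular }\alpha&(0,d(\alpha,\beta))\text{ if adjacent}&(-1,-3-h'(\alpha))&(-1,-1)\\
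\text{test }h&(-1,3+h(\beta))&(-1,0)&(-1,-1)\\
\text{probe }\sigma&(-2,0)\text{ if $\beta$ is at an unmarked neighbour of $\sigma$}&(-1,0)&(-1,-1)\\
\text{fallback }\kappa&(-1,1)&(-1,1)&(\frac{\kappa-3}2,\kappa\kappa')
\end{array}
\]
When a stated condition fails, the entry is $(-1,0)$. The payoffs are $f_{\varphi_1}=1+s/2$ and $f_{\varphi_2}=(d+4)/8$, so $(s,d)$ are affine coordinates on the payoff square. Put
\[
G_1(s,d)=\max\{d,\ 3+5s-|d|\},\qquad G_2(s,d)=\max\{-d,\ 3+5s-|d|\}.
\]
Let $\Phi_i$ be a goal with truth value $(G_i+5)/10$, and let
\[
\Phi_1^+=\Phi_1\vee\Delta\Big(\neg\sfE\varphi_1\wedge\big(\sfE\varphi_2\leftrightarrow\overline{\tfrac12}\big)\Big).
\]
Thus $\Phi_1^+$ differs from $\Phi_1$ only at $(s,d)=(-2,0)$, which becomes its unique maximum. It is upper semicontinuous, so best responses always exist. None of these goals depends on the system. We analyse the pairs $(\Phi_1,\Phi_2)$ and $(\Phi_1^+,\Phi_2)$ together, assuming for the first pair that the system is plain.\medskip

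\noindent{\bf Best responses}. Fix a belief $q$ of $P_1$. Let $d^*$ be the largest $d$ that she can attain, and let $\omega$ be the probability of non-regular actions under $q$. The zero test shows that $d^*\ge3-4\omega$, while every attainable point has $s\le-\omega$. So every attainable $(s,d)\ne(0,0)$ satisfies
\[
3+5s-|d|\le d^*+s-|d|<d^*.
\]
She can secure $G_1\ge d^*$. Hence a best response yields $(0,0)$, or has $d=d^*$, or, under $\Phi_1^+$, yields $(-2,0)$. Her fallback actions show that
\begin{equation}\label{eq:fall}
d^*\ge1-q(+1)-q(-1)+|q(+1)-q(-1)|\ge0 .
\end{equation}
In particular, $d^*=0$ is possible only if $q$ is uniform on the two fallback actions. The same statements hold for $P_2$, with $-d$ in place of $d$ and without the exceptional point.\medskip

\noindent{\bf Structure of equilibria}. In an equilibrium we therefore have $d(X_1,Q_1)\ge0\ge d(X_2,Q_2)$. Both variables have mean $\Ex[d(X_1,X_2)]$, so both vanish almost surely.

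Let $W$ be the $\cF_2$-event $s(X_2,Q_2)<0$. Outside $W$, only adjacent regular pairs are played, because all other pairs have $s\le-1$. On $W$, the point of $P_2$ is not $(0,0)$ but has $d=0$. So $Q_2$ is uniform on the fallback actions, and $P_1$ uses only fallback actions. So does $P_2$, because against this belief her fallback actions give $d=0$ and all others give $d=1$.

Up to a null set, $W$ is thus the event that $P_1$ uses fallback actions. Hence both players know whether $W$ has occurred. Under $(\Phi_1,\Phi_2)$, both goals have truth value $1/2$ on $W$ and $4/5$ outside it.

If $\Pb(W)<1$, condition on the complement of $W$. This leaves the beliefs there unchanged, and both players obtain $(0,0)$. The result is a $0$-realisation. Conditions (R1) and (R3) have been shown. If (R2) failed, a test would give $G_i>3=G_i(0,0)$. Condition (R4) is vacuous for plain systems, and under $\Phi_1^+$ its failure would let a probe attain $(-2,0)$.

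Under $\Phi_1^+$ we have $\Pb(W)=0$. Indeed, on $W$ the belief $Q_1$ is concentrated on fallback actions. If it is not uniform, then neither $(0,0)$ nor $(-2,0)$ is attainable, and \eqref{eq:fall} gives $d(X_1,Q_1)=d^*>0$, which is impossible. If it is uniform, the only best response is $\kappa=-1$, which attains $(-2,0)$. So $P_1$ plays $-1$ almost surely on $W$. Since $Q_2$ is uniform on $W$, this event is null.\medskip

\noindent{\bf Equilibria from solutions}. Rescale a non-zero solution, and take the $0$-realisation given by Proposition~\ref{pr:real}. Both players obtain $(0,0)$, where $G_i=3$. By (R2) and the table, every deviation of $P_1$ has $d\le3$ and every deviation of $P_2$ has $-d\le3$. Also $s\le0$ throughout, so no deviation gives $G_i>3$. By (R4), $P_1$ cannot attain $s=-2$. The realisation is thus an equilibrium for both pairs of goals.

Under $(\Phi_1^+,\Phi_2)$, the game therefore has an equilibrium exactly when the system has a non-zero solution. It has a finite one exactly when such a solution can be finitely supported. Propositions~\ref{pr:systems} and~\ref{pr:upper} now give:

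\begin{theorem}\label{th:exist}
\textsc{Non-Emptiness} is $\Sigma^1_1$-complete, and its finite version is $\Sigma^0_1$-complete. Both statements hold already for two players, each controlling one variable, with the fixed goals $\Phi_1^+$ and $\Phi_2$.
\end{theorem}

By Proposition~\ref{pr:systems}(2), some of these games have equilibria but no finite one. By (F1), no computable function of the game bounds the size of a smallest finite equilibrium when one exists.

Now consider $(\Phi_1,\Phi_2)$. Independent uniform play of the fallback actions is a Nash equilibrium: every deviation has $s\le-1$, with $d\le0$ for $P_1$ and $d\ge0$ for $P_2$. In any Nash equilibrium, $\Pb(W)$ is $0$ or $1$. If it were $0$, we would have a realisation in which $Q_1=X_2$ is concentrated on one vertex, contradicting $Q_1\in B_{\hat\sigma}$. So all Nash equilibria have value $1/2$. If the system has no non-zero solution, then $\Pb(W)=1$ in every correlated equilibrium as well. Using the $\Pi^0_1$-hard plain systems, we obtain:

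\begin{theorem}\label{th:value}
From a Turing machine one can compute a two-player Expectation Game, with the fixed continuous piecewise linear goals $\Phi_1$ and $\Phi_2$, such that:
\begin{enumerate}
\item Nash equilibria exist, and all have value $1/2$ for both players;
\item if the machine halts, every correlated equilibrium has value $1/2$ for both players;
\item if it does not halt, some correlated equilibrium has value $4/5$ for both players.
\end{enumerate}
In particular, no algorithm computes a player's best correlated equilibrium value to within $1/10$.
\end{theorem}

\subsection{Monotone Goals}

The goals above were designed for the reduction. We now classify a broad family of goals. Let $U=(0,1)^n$.

\begin{definition}
A goal $g$ is monotone if it is continuous on $U$ and there is a non-zero $\xi\in\mathbb Q^n$ such that $g(v+t\xi)>g(v)$ whenever $t>0$ and $v,v+t\xi\in U$. It is quasiconvex if, on every segment in $U$, it attains its maximum at an endpoint.
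\end{definition}

For instance, $\sfE\varphi_1$ and $\sfE\varphi_1\vee\sfE\varphi_2$ are monotone and quasiconvex. The egalitarian goal $\sfE\varphi_1\wedge\sfE\varphi_2$ and the product $\sfE\varphi_1\odot\sfE\varphi_2$ are monotone but not quasiconvex.\medskip

\noindent{\bf Quasiconvex goals}. Let all goals be monotone and quasiconvex, and let all payoff vectors lie in $U$. Then every action used by a best response is itself a best response. Otherwise an optimal payoff vector has the form $v=rv'+(1-r)v''$, where $0<r<1$, $g(v')<g(v)$ and $g(v'')\le g(v)$. For small $t>0$ we still have $g(v'+t\xi)<g(v)$. Quasiconvexity then gives $g(v+rt\xi)\le g(v)$, which contradicts monotonicity.

We can now follow \cite[Lemma 3.4]{PhAn18}. Let $C_i(\alpha)$ be the semialgebraic set of beliefs against which the action $\alpha\in\sfS_i$ is optimal. We claim that $\pi$ is an equilibrium outcome if and only if
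\begin{equation}\label{eq:conv}
\pi(\cdot\mid\alpha)\in\operatorname{conv}C_i(\alpha)\qquad\text{for all $i$ and all $\alpha\in\sfS_i$ with $\pi(\alpha)>0$}.
\end{equation}
In an equilibrium, $\pi(\alpha,\cdot)=\Ex[X_i(\alpha)Q_i]$, and $Q_i\in C_i(\alpha)$ whenever $X_i(\alpha)>0$. So \eqref{eq:conv} follows from (F3).

Conversely, write $\pi(\cdot\mid\alpha)=\sum_r\lambda_{\alpha r}q_{\alpha r}$, a convex combination of at most $|\sfS_{-i}|$ beliefs in $C_i(\alpha)$. Draw an action profile from $\pi$. If it assigns $\alpha$ to $P_i$ and $\beta$ to the others, send her $(\alpha,r)$ with probability $\lambda_{\alpha r}q_{\alpha r}(\beta)/\pi(\beta\mid\alpha)$. Her belief is then $q_{\alpha r}$, so playing $\alpha$ is optimal. This proves the claim, with at most $|\sfS|$ signals per player. Condition \eqref{eq:conv} is first-order, so \textsc{Support} is decidable.\medskip

\noindent{\bf A rational segment with one peak}. Let $g$ be monotone and not quasiconvex. Let $O$ be the set of pairs $(a,b)\in U^2$ such that the maximum of $g$ on $[a,b]$ exceeds both $g(a)$ and $g(b)$. It is non-empty, open and semialgebraic. We show that its semialgebraic subset $O'$, where the maximiser is unique, is dense in it.

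Take $(a,b)\in O$, put $v(r)=a+r(b-a)$, and let $g^*$ be the maximum on $[a,b]$. For small $\eta>0$ the set
\[
C=\{(r,t)\in[0,1]\times[-\eta,\eta]:\ g(v(r)+t\xi)\ge g^*\}
\]
is compact, and the least value of $t$ on it is $0$. The function $m(\lambda)=\min_{(r,t)\in C}(t-\lambda r)$ is concave, and $|m(\lambda)|\le|\lambda|$. Every minimiser provides the supergradient $-r$, so the minimiser is unique wherever $m$ is differentiable.

For such a $\lambda$ with $|\lambda|\le\eta/2$, the segment $r\mapsto v(r)+(\lambda r+m(\lambda))\xi$ has exactly one point where $g\ge g^*$. Since $\lambda$ can be arbitrarily small, $O'$ is dense in $O$. By (F2), $O'$ contains a rational pair.

Restrict that segment to a short rational piece around its maximiser, and let $v_2$ be a small positive rational multiple of $\xi$. We obtain rational vectors $v_0,v_1,v_2$ such that $v_0+dv_1+sv_2\in U$ for $(s,d)\in[-1,1]\times[-1,2]$, and such that
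\[
G(s,d)=g(v_0+dv_1+sv_2)
\]
has two properties. It strictly increases in $s$, and $G(0,\cdot)$ has a unique maximiser $\theta$ on $[-1,2]$, with $\theta\in[0,1]$. The number $\theta$ may be irrational.\medskip

\noindent{\bf The game}. Given a plain normal system, give every player the goal $g$. Players $P_3,\dots,P_n$ have one action each. Players $P_1$ and $P_2$ have their regular actions, and two actions $(h,0),(h,1)$ for each of their tests $h$. The payoff vector is $v_0+dv_1+sv_2$, where $(s,d)$ is:
\begin{itemize}
\item $(0,d(\alpha,\beta))$, as in \eqref{eq:d}, for adjacent regular actions $\alpha,\beta$;
\item $(h(\beta),a)$ when one player chooses $(h,a)$ and the other a regular action $\beta$;
\item $(0,0)$ in all other cases.
\end{itemize}
Let $\psi$ define the indicator of the adjacent regular pairs.

Take an equilibrium concentrated on $\{f_\psi=1\}$. It satisfies (R1), and both players obtain $s=0$, hence at most $G(0,\theta)$. If $h(Q_i)>0$, then playing $(h,1)$ with probability $\theta$ and $(h,0)$ otherwise gives $G(h(Q_i),\theta)>G(0,\theta)$. So (R2) holds. Mixtures at a vertex used by $X_i$ have $s=0$, so the uniqueness of $\theta$ gives (R3). The equilibrium is therefore a $\theta$-realisation.

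Conversely, in the $\theta$-realisation built from a solution both players obtain $G(0,\theta)$. By (R2), every deviation has $s\le0$, and then $G(s,d)\le G(0,d)\le G(0,\theta)$. So this realisation is an equilibrium concentrated on $\{f_\psi=1\}$.

By Proposition~\ref{pr:real} and \eqref{eq:mass}, the mass vectors of the solutions of total mass $1$ of any plain system thus form a rational linear image of some $\CE(\cE,\psi)$. Moreover, finite equilibria correspond to finitely supported solutions. Together with Propositions~\ref{pr:systems} and~\ref{pr:upper}, this proves:

\begin{theorem}[Dichotomy]\label{th:dich}
Fix $n\ge2$ and a non-empty finite set $\Gamma$ of monotone goals. Consider the $n$-player Expectation Games with payoffs in $(0,1)$ and goals in $\Gamma$.
\begin{enumerate}
\item If every goal in $\Gamma$ is quasiconvex, then \textsc{Support} is decidable. The equilibrium outcomes form a semialgebraic set computable from the game, and $|\sfS|$ signals per player suffice for each of them.
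\item Otherwise, \textsc{Support} is $\Pi^0_1$-complete and its finite version is $\Sigma^0_1$-complete. Moreover, a set $K\subseteq[0,1]^m$ is a rational linear image of some $\CE(\cE,\psi)$ if and only if it is an effective convex set. These statements hold already when all players share one goal and only two of them affect the payoffs.
\end{enumerate}
\end{theorem}

In particular, case (2) applies to two players who both maximise the smaller of their two expected payoffs.

\section{Extensions and Future Work}

Only two players act in the hard instances of Theorem~\ref{th:dich}. Its second part can therefore also be read as a result on two-player games with $n$ objectives and a common non-linear utility. Several questions remain. Our lower bounds concern exact equilibria, and we have not determined the cost of approximate ones. The dichotomy does not cover non-monotone goals such as $\sfE\varphi_1\leftrightarrow\sfE\varphi_2$, nor the restriction to games in which exactly one player has a goal that is not quasiconvex. Finally, we do not know whether Theorem~\ref{th:exist} holds for two players whose goals take only the values $0$ and $1$.

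\end{document}
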